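\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\rc}{\operatorname{rc}}
\newcommand{\rcb}{\operatorname{rc}_{\square}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The relaxation complexity of the standard simplex\\ within a box is sublogarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Averkov, Keil, and Weltge (2026) showed that it takes $\Theta(\log d)$ linear inequalities to separate $\Delta_d = \{\zero, \unit_1, \dots, \unit_d\}$ from the rest of $\Z^d$.
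    We determine how many are needed if only the points of a finite set $Y \subseteq \Z^d$ have to be separated from $\Delta_d$.
    For every finite $Y$ that contains $\{-1,0,1\}^d$, however large, the answer is $(1+o(1)) \log d / \log\log d$, and integer coefficients suffice.
    Previously, this number was known to lie between $\log_2 \log_2 d$ and $O(\log d)$.
    As a consequence, lower bounds obtained from finite sets of points do not approximate the relaxation complexity within any constant factor.
\end{abstract}

\section{Introduction}

Let $X \subseteq \Z^d$ be finite, full-dimensional, and \emph{lattice-convex}, that is, $\conv(X) \cap \Z^d = X$.
For $Y \subseteq \Z^d$, let $\rc(X,Y)$ be the least size of a system of linear inequalities that holds on $X$ and is violated by every point of $Y \setminus X$.
The number $\rc(X) = \rc(X,\Z^d)$ is the \emph{relaxation complexity} of Kaibel and Weltge~\cite{KW}.
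It measures the size of integer programming formulations of $X$ in the original variables.

Lower bounds on $\rc(X)$ are usually obtained from finite sets $Y$.
This is the case for the hiding sets of~\cite{KW} and for the computations of Averkov, Hojny, and Schymura~\cite{AHS,AHSmip}.
The strongest bound of this kind is the parameter
\[
    \rcb(X) = \max_{t \in \Z_{>0}} \rc(X,B_t), \qquad \text{where } B_t = [-t,t]^d \cap \Z^d,
\]
which was introduced in~\cite{AHS}.
It is also the least number of inequalities that suffices to formulate $X$ whenever finite bounds on the variables are given and are not counted.
Weltge~\cite[Problem~12]{Weltge} asked whether a finite set $Y$ always certifies the value of $\rc(X)$.
The answer is negative: the discrete standard simplex $\Delta_d = \{\zero,\unit_1,\dots,\unit_d\}$ satisfies $\rcb(\Delta_4) \le 4 < 5 = \rc(\Delta_4)$, see~\cite{AHS}.

For general $d$, Averkov, Hojny, and Schymura~\cite[Thms.~11 and~13]{AHS} proved
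\[
    \log_2 \log_2 d \le \rc(\Delta_d,B_1) \le \rcb(\Delta_d) \le \lceil d/2 \rceil + 2 \qquad (d \ge 4).
\]
Their upper bound was later overtaken by bounds on $\rc(\Delta_d)$ itself.
Aprile, Averkov, Di Summa, and Hojny~\cite{AADH} obtained $\rc(\Delta_d) = O(d/\sqrt{\log d})$, and Averkov, Keil, and Weltge~\cite{AKW} recently obtained $\rc(\Delta_d) = O(\log d)$.
The latter is optimal by a result of Averkov and Schymura~\cite{AS}.
However, the proof in~\cite{AS} uses integer points that are arbitrarily far from $\Delta_d$, and so it does not apply to $\rcb(\Delta_d)$.

We show that within a box the logarithmic bound can be improved, and we determine by how much.

\begin{theorem}
    \label{thmMain}
    For every finite set $Y$ with $\{-1,0,1\}^d \subseteq Y \subseteq \Z^d$, we have
    \[
        \rc(\Delta_d,Y) = (1+o(1)) \frac{\log d}{\log\log d}
    \]
    as $d \to \infty$, uniformly in $Y$.
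    The upper bound is attained by inequalities with integer coefficients.
\end{theorem}

Thus, the smallest box $B_1$ is asymptotically as hard as any other, although $\rc(\Delta_d,\{0,1\}^d) \le 1$.
Note also that for $Y = \Z^d$, a system with integer coefficients needs $d+1$ inequalities~\cite{KW}.
Together with $\rc(\Delta_d) = \Theta(\log d)$, Theorem~\ref{thmMain} gives
\[
    \rc(\Delta_d) / \rcb(\Delta_d) = \Theta(\log\log d).
\]
Hence Weltge's question has a negative answer even if we only ask for a certificate up to a constant factor.

For $\rcb$, we prove more precise bounds.
They show that the largest dimension that can be handled with $m$ inequalities is $m!$, up to a factor exponential in $m$, and that the standard simplex is extremal to this accuracy.

\begin{theorem}
    \label{thmFactorial}
    Let $d,k,m$ be positive integers.
    \begin{enumerate}[label=(\alph*)]
        \item If $d + 1 \le (k!)^2$, then $\rcb(\Delta_d) \le 2k+2$.
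        \item If $X \subseteq \Z^d$ is finite, full-dimensional, and lattice-convex with $\rcb(X) \le m$, then $d+1 \le 4^m \, m!$.
    \end{enumerate}
\end{theorem}

\section{Construction}
\label{secConstruction}

Our starting point is the $k$-fold free join construction of~\cite{AKW}, which spends $2k$ new inequalities to select one of $k$ smaller simplices.
At each feasible point, all but two of these inequalities are tight.
If only finitely many points have to be cut off, then a tight inequality can be used again by adding terms of smaller magnitude to it.
A perturbation of this type also underlies the bound $\lceil d/2 \rceil + 2$ in~\cite{AHS}.
We will arrange the terms so that each selection uses up just one inequality.

For a list $z$ of numbers, we write $z \succeq 0$ if $z$ is zero or its first nonzero entry is positive.
A \emph{lexicographic constraint} has the form $(\ell_1(x),\dots,\ell_s(x)) \succeq 0$, where $\ell_1,\dots,\ell_s$ are affine functions with integer coefficients.
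The following fact is standard.

\begin{lemma}
    \label{lemLex}
    On a finite set $Y \subseteq \Z^d$, every lexicographic constraint is equivalent to one linear inequality with integer coefficients.
\end{lemma}
\begin{proof}
    Choose an integer $K \ge 2$ with $|\ell_j(x)| \le K-1$ for all $j$ and all $x \in Y$.
    Since $(K-1)(1 + K + \dots + K^{n-1}) < K^n$ for all $n$, the sum $\sum_{j=1}^s K^{s-j} \ell_j(x)$ has the sign of its first nonzero term for every $x \in Y$.
    So we can take the inequality $\sum_{j=1}^s K^{s-j} \ell_j(x) \ge 0$.
\end{proof}

We pass from $x \in \Z^d$ to the \emph{homogeneous coordinates} $\lambda = (1 - \sum_i x_i, x_1, \dots, x_d)$.
This identifies $\Z^d$ with the set of vectors in $\Z^{d+1}$ whose entries sum to $1$, and $\Delta_d$ with the set of unit vectors.
Affine functions of $x$ become linear functions of $\lambda$.

Suppose that $d+1 = (k!)^2$.
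We index the coordinates of $\lambda$ as follows.
Let $\cA$ and $\cB$ be disjoint sets of $k$ letters each, and fix a linear order on $\cA \cup \cB$.
A \emph{word} is a possibly empty sequence of pairwise distinct letters in which the letters at odd positions belong to $\cA$ and those at even positions belong to $\cB$.
The \emph{children} of a word are the words obtained from it by appending one letter.
Words of equal length are ordered as in a dictionary.
The set $W$ of words of length $2k$ has $(k!)^2$ elements, and we write $\lambda = (\lambda_w)_{w \in W}$.

For a word $u$, let $W_u$ be the set of all $w \in W$ that start with $u$, and let $\sigma_u = \sum_{w \in W_u} \lambda_w$.
We write $\lambda_u^{\uparrow}$ for the list of the entries $\lambda_w$ with $w \in W_u$ in increasing order of $w$, and $\lambda_u^{\downarrow}$ for the reversed list.
For the empty word, we omit the subscript.
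To a nonempty word $u$ we assign the \emph{block}
\[
    T_u =
    \begin{cases}
        (\sigma_u, -\lambda_u^{\downarrow}) & \text{if the last letter of $u$ is in $\cA$,} \\
        (\sigma_u, -\lambda_u^{\uparrow}) & \text{if the last letter of $u$ is in $\cB$.}
    \end{cases}
\]
For a letter $c$, let $L_c$ be the concatenation of the blocks $T_u$ of all words $u$ that end in $c$.
Here shorter words come first, and words of equal length appear in decreasing order if $c \in \cA$ and in increasing order if $c \in \cB$.
Our system consists of the $2k+2$ lexicographic constraints
\begin{equation}
    \label{eqSystem}
    \lambda^{\uparrow} \succeq 0, \qquad \lambda^{\downarrow} \succeq 0, \qquad L_c \succeq 0 \quad \text{for all } c \in \cA \cup \cB.
\end{equation}

\begin{lemma}
    \label{lemSystem}
    A vector $\lambda \in \Z^W$ whose entries sum to $1$ satisfies~\eqref{eqSystem} if and only if it is a unit vector.
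\end{lemma}
\begin{proof}
    If $\lambda$ is a unit vector, then every block is zero or starts with the entry $1$, and so~\eqref{eqSystem} holds.

    Conversely, let $\lambda$ satisfy~\eqref{eqSystem}.
    The first two constraints say that the first and the last nonzero entry of $\lambda$ are positive.
    Call a word $u$ \emph{active} if $\lambda_w \ne 0$ for some $w \in W_u$.
    Prefixes of active words are active, and blocks of inactive words are zero.
    Hence, for a word $u$ that ends in $c$,
    \begin{equation}
        \label{eqVisible}
        T_u \succeq 0 \quad \text{whenever all blocks before $T_u$ in $L_c$ belong to inactive words.}
    \end{equation}

    We show by induction on $n$ that exactly one word of length $n$ is active.
    For $n = 2k$, this says that $\lambda$ is a unit vector.
    The case $n = 0$ is clear.
    Let $n < 2k$ and let $u$ be the only active word of length $n$.
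    Then $\sigma_u = 1$, every active word of length at most $n$ is a prefix of $u$, and every active word of length $n+1$ is a child of $u$.
    Assume first that $n$ is even.

    Consider a child $ua$ of $u$, so that $a \in \cA$.
    The letter $a$ does not occur in $u$.
    Thus, apart from $ua$, no word of length at most $n+1$ that ends in $a$ is active, and~\eqref{eqVisible} yields $T_{ua} \succeq 0$.
    In particular, the integers $\sigma_{ua}$ are nonnegative.
    They sum to $\sigma_u = 1$, so one child $v^*$ of $u$ has $\sigma_{v^*} = 1$ and all other children $v$ have $\sigma_v = 0$.
    It suffices to show that $v^*$ is both the last and the first active child of $u$.

    Let $v$ be the last active child.
    Then the last nonzero entry of $\lambda$ is indexed by an element of $W_v$.
    If $\sigma_v = 0$, then the first nonzero entry of $T_v = (\sigma_v, -\lambda_v^{\downarrow})$ is negative, which contradicts $T_v \succeq 0$.
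    Hence $v = v^*$.

    Now let $v$ be the first active child, and suppose that $\sigma_v = 0$.
    Then $v \notin W$, since otherwise $\sigma_v = \lambda_v \ne 0$.
    Consider a child $vb$ of $v$, so that $b \in \cB$ and $b$ does not occur in $u$.
    A block before $T_{vb}$ in $L_b$ belongs either to a word of length at most $n$ that ends in $b$, or to a word $v'b$ where $v'$ has length $n+1$ and $v' < v$.
    All these words are inactive, and so $T_{vb} \succeq 0$ by~\eqref{eqVisible}.
    The numbers $\sigma_{vb}$ are therefore nonnegative, and since they sum to $\sigma_v = 0$, they all vanish.
    The first nonzero entry of $\lambda$ is indexed by an element of $W_{vb}$ for some child $vb$.
    For this child, the first nonzero entry of $T_{vb} = (0, -\lambda_{vb}^{\uparrow})$ is negative, a contradiction.
    Hence $v = v^*$.

    If $n$ is odd, then the same argument applies after exchanging $\cA$ with $\cB$ and reversing the order of the words of each length, which exchanges $\uparrow$ with $\downarrow$.
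\end{proof}

If $d+1 < (k!)^2$, we set the surplus coordinates of $\lambda$ to zero.
In all cases, $\Delta_d$ is the set of integer solutions of $2k+2$ lexicographic constraints.
Applying Lemma~\ref{lemLex} to $Y \cup \Delta_d$, we obtain $\rc(\Delta_d,Y) \le 2k+2$ with integer coefficients for every finite set $Y$.
This proves Theorem~\ref{thmFactorial}(a).

\section{Lower bounds}

We write inequalities as $f(x) \ge 0$ with $f$ affine.
If a system separates $X$ from a finite set of points, then it still does so after a small positive constant is added to each $f$.
We may thus assume that each $f$ is strictly positive on $X$.
We may also enlarge a system by adding copies of the inequality $1 \ge 0$.

\subsection{The smallest box}

The bound $\log_2\log_2 d$ in~\cite{AHS} uses the points $\unit_i - \unit_j + \unit_l$.
We use longer signed sums.
In each inequality, such a sum will either be dominated by one positive term or almost cancel.
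The cancellation comes from a pigeonhole argument as in Siegel's lemma.

For $m \ge 2$, let $\kappa = \kappa(m)$ be the least positive integer with $2^\kappa \ge 4m^2\kappa$.
Note that $\kappa \ge 2$ and $\kappa = O(\log m)$.

\begin{lemma}
    \label{lemDomination}
    Let $m \ge 2$ and $N \ge \kappa \, (16 m \kappa^2)^m$, and let $a_{ip} > 0$ for $i \in [m]$ and $p \in [N]$.
    Then there are disjoint sets $P,Q \subseteq [N]$ with $|P| = |Q|+1 \ge 2$ and $|P| + |Q| \le 2m^2\kappa + 1$ such that
    \[
        \sum_{p \in P} a_{ip} > \sum_{q \in Q} a_{iq} \qquad \text{for all } i \in [m].
    \]
\end{lemma}
\begin{proof}
    Set $n = 2m\kappa$, so that $2mn \le 2^\kappa$.
    We call $\lfloor \log_2 a_{ip} \rfloor$ the \emph{$i$-scale} of $p$.
    Starting from $S = [N]$ and $J = \emptyset$, we repeat the following until $n$ sets $U_1,\dots,U_n$ have been defined.
    \begin{enumerate}[label=(\roman*)]
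        \item If for some $i \notin J$ at least $|S|/(m\kappa^2)$ elements of $S$ have the same $i$-scale, then replace $S$ by the set of these elements and add $i$ to $J$.
        \item Otherwise, define the next set $U_s$ and record $J_s = J$.
        If $J = [m]$, let $U_s$ consist of one element of $S$, and delete it from $S$.
        If $J \ne [m]$, choose for each $i \notin J$ an element $p_{s,i} \in S$ that maximizes $a_{ip}$ over $p \in S$, and let $U_s = \{p_{s,i} : i \notin J\}$.
        Then delete from $S$ every element whose $i$-scale differs from that of $p_{s,i}$ by less than $\kappa$ for some $i \notin J$.
    \end{enumerate}
    Step~(i) occurs at most $m$ times.
    As long as $|S| \ge \kappa$, step~(ii) deletes at most $|S|/\kappa$ elements.
    Indeed, it deletes either one element or at most $m\kappa$ classes of fewer than $|S|/(m\kappa^2)$ elements each.
    Since $(1-1/\kappa)^\kappa \ge 1/4$, it follows by induction that
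    \[
        |S| \ge N (m\kappa^2)^{-m} (1-1/\kappa)^{n} \ge N (16 m \kappa^2)^{-m} \ge \kappa
    \]
    holds throughout.
    So the procedure can be completed.
    Let $p_0$ be an element of the final set $S$.
    The sets $U_1,\dots,U_n,\{p_0\}$ are pairwise disjoint, we have $1 \le |U_s| \le m$, and $J_1 \subseteq \dots \subseteq J_n$.

    For $s \in [n]$, define $b_{is} = \sum_{p \in U_s} a_{ip}/a_{ip_0}$ if $i \in J_s$, and $b_{is} = 0$ otherwise.
    If $i \in J_s$, then all elements of $U_s$ have the same $i$-scale as $p_0$.
    Hence $0 \le b_{is} < 2m$.
    To each subset $E \subseteq [n]$, assign the tuple
    \[
        \Bigl( \sum_{s \in E} |U_s|, \ \Bigl\lfloor \sum_{s \in E} b_{1s} \Bigr\rfloor, \ \dots, \ \Bigl\lfloor \sum_{s \in E} b_{ms} \Bigr\rfloor \Bigr) \in \{0,\dots,2mn-1\}^{m+1}.
    \]
    There are at most $2^{\kappa(m+1)} < 2^n$ such tuples, so two different subsets receive the same one.
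    The difference of their characteristic vectors is a nonzero vector $\varepsilon \in \{-1,0,1\}^n$ with
    \[
        \sum_{s=1}^n \varepsilon_s |U_s| = 0 \qquad \text{and} \qquad \Bigl| \sum_{s=1}^n \varepsilon_s b_{is} \Bigr| < 1 \quad \text{for all } i \in [m].
    \]
    Let $r$ be the least index with $\varepsilon_r \ne 0$.
    Replacing $\varepsilon$ by $-\varepsilon$ if necessary, we have $\varepsilon_r = 1$.
    Set
    \[
        P = \{p_0\} \cup \bigcup_{s \,:\, \varepsilon_s = 1} U_s \qquad \text{and} \qquad Q = \bigcup_{s \,:\, \varepsilon_s = -1} U_s.
    \]
    These sets are disjoint and satisfy $|P| = |Q|+1 \ge 2$ and $|P|+|Q| \le mn+1$.

    If $i \in J_r$, then $i \in J_s$ for all $s$ with $\varepsilon_s \ne 0$, and therefore
    \[
        \sum_{p \in P} a_{ip} - \sum_{q \in Q} a_{iq} = a_{ip_0} \Bigl( 1 + \sum_{s=1}^n \varepsilon_s b_{is} \Bigr) > 0.
    \]
    If $i \notin J_r$, consider $p = p_{r,i} \in P$.
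    Every $q \in Q$ remained in $S$ after the step that defined $U_r$.
    So its $i$-scale is smaller than that of $p$ by at least $\kappa$, which gives $a_{iq} < 2^{1-\kappa} a_{ip}$.
    As $|Q| \le mn \le 2^{\kappa-1}$, we obtain $\sum_{q \in Q} a_{iq} < a_{ip}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
    Let $m = \max\{2, \rc(\Delta_d,Y)\}$.
    In homogeneous coordinates, there is a system $\sum_{p=1}^{d+1} a_{ip} \lambda_p \ge 0$, $i \in [m]$, with all $a_{ip} > 0$ that cuts off $Y \setminus \Delta_d$.
    Sets $P,Q$ as in Lemma~\ref{lemDomination} would give the solution $\lambda = \sum_{p \in P} \unit_p - \sum_{q \in Q} \unit_q$, which represents a point of $\{-1,0,1\}^d \setminus \Delta_d$.
    Hence $d+1 < \kappa \, (16 m \kappa^2)^m$.
    In particular, $m \to \infty$ as $d \to \infty$, and
    \begin{equation}
        \label{eqLower}
        \log d \le m \log m + O(m \log\log m).
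    \end{equation}
    Let $k$ be the least positive integer with $(k!)^2 \ge d+1$.
    Then $d \ge ((k-1)!)^2$, and $m \le 2k+2$ by Section~\ref{secConstruction}.
    Stirling's formula gives
    \begin{equation}
        \label{eqUpper}
        \log d \ge m \log m - O(m).
    \end{equation}
    The implied constants are absolute.
    Thus $\log d = (1+o(1))\, m \log m$, which yields $\log m = (1+o(1)) \log\log d$ and the asserted formula.
    The same computation gives $2k+2 = (1+o(1)) \log d / \log\log d$ for the size of the system with integer coefficients from Section~\ref{secConstruction}.
\end{proof}

\subsection{Arbitrary sets}

Weltge~\cite[Prop.~8.1.4]{Weltge} proved a factorial bound on $d$ in terms of $\rc(\Delta_d)$ by induction on the number of inequalities.
We follow a similar induction, but apply it to limits of separating systems, which have to be normalized anew on every face.
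We use Dirichlet's approximation theorem in the following form: given finitely many reals and $\delta > 0$, there are infinitely many positive integers $q$ such that $q$ times each of these reals is within $\delta$ of an integer.

\begin{proof}[Proof of Theorem~\ref{thmFactorial}(b)]
    For every $t \in \Z_{>0}$, choose affine functions $f_{t,1},\dots,f_{t,m}$ that are positive on $X$ and such that at each point of $B_t \setminus X$ one of them is negative.
    Fix an affinely independent set $V \subseteq X$ with $|V| = d+1$.
    For $\emptyset \ne S \subseteq V$ and $i \in [m]$, the function $f_{t,i} / \max_{p \in S} f_{t,i}(p)$ takes values in $[0,1]$ on $S$.
    There are only finitely many pairs $(S,i)$.
    So along a common subsequence of the indices $t$, each of these functions converges pointwise on $\aff(S)$ to an affine function $g_i^S$.
    The limits have the following properties.
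    \begin{enumerate}[label=(P\arabic*)]
        \item On $S$, the function $g_i^S$ is nonnegative and has maximum $1$.
        \item If $T \subseteq S$ and $g_i^S$ is positive at some point of $T$, then $g_i^T$ is a positive multiple of the restriction of $g_i^S$ to $\aff(T)$.
        \item If $z \in \aff(S) \cap \Z^d$ and $g_i^S(z) > 0$ for all $i \in [m]$, then $z \in X$.
    \end{enumerate}
    The first two are immediate from the normalization.
    For the third, note that $z \in B_t$ and $f_{t,i}(z) > 0$ hold for all $i$ and all large $t$ in the subsequence.

    Call a pair $(S,J)$ with $\emptyset \ne S \subseteq V$ and $J \subseteq [m]$ \emph{admissible} if $g_j^S$ is positive on all of $S$ for every $j \in J$.
    Its \emph{rank} is the dimension of the image of the affine map $G = (g_j^S)_{j \in J} : \aff(S) \to \R^J$.
    We claim that every admissible pair $(S,J)$ of rank $r$ satisfies
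    \begin{equation}
        \label{eqClaim}
        |S| \le k! \, 2^{2k+r}, \qquad \text{where } k = m - |J|.
    \end{equation}
    The pair $(V,\emptyset)$ is admissible and has rank $0$, so the claim implies the theorem.

    We start with an observation.
    Suppose that $\emptyset \ne T \subseteq S$ satisfies $G(\aff(T)) = G(\aff(S))$, and let $u \in \Z^d$ be parallel to $\aff(S)$.
    Then
    \begin{equation}
        \label{eqDirichlet}
        \text{for infinitely many $q \in \Z_{>0}$ there is $y_q \in \aff(T) \cap \Z^d$ with } G(y_q + qu) > \zero,
    \end{equation}
    where the inequality is meant in every coordinate.
    To see this, fix $p \in T$, let $G'$ be the linear part of $G$, and write $G'(u) = \sum_{s \in T} c_s G'(s-p)$ with $c_s \in \R$.
    Let $n_s$ be an integer closest to $qc_s$, and set $y_q = p - \sum_{s \in T} n_s (s-p)$.
    Then
    \[
        G(y_q + qu) = G(p) + \sum_{s \in T} (qc_s - n_s) \, G'(s-p).
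    \]
    Since $G(p) > \zero$, Dirichlet's theorem yields~\eqref{eqDirichlet}.

    We now prove~\eqref{eqClaim} by induction on $2k+r$.
    If $k = 0$, choose $T \subseteq S$ with $|T| = r+1$ and $G(\aff(T)) = G(\aff(S))$.
    Suppose that there is a point $s \in S \setminus T$, and apply~\eqref{eqDirichlet} to $u = s-p$ for some $p \in T$.
    By~(P3), the points $y_q + qu$ belong to $X$.
    They are pairwise distinct, because the barycentric coordinate of $y_q + qu$ at $s$ is $q$.
    This is impossible since $X$ is finite.
    Hence $|S| = r+1 \le 2^r$.

    Let $k \ge 1$ and $I = [m] \setminus J$.
    For $i \in I$, let $S_i = \{p \in S : g_i^S(p) > 0\}$.
    By~(P1) and~(P2), the pair $(S_i, J \cup \{i\})$ is admissible and has rank at most $r+1$.
    The induction hypothesis gives
    \[
        \sum_{i \in I} |S_i| \le k \cdot (k-1)! \, 2^{2k+r-1} = k! \, 2^{2k+r-1}.
    \]
    It remains to prove the same bound for the size of $T = S \setminus \bigcup_{i \in I} S_i$, which we may assume to be nonempty.
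    By~(P2), the pair $(T,J)$ is admissible and its rank is $\dim G(\aff(T))$.
    If this rank is at most $r-1$, then the induction hypothesis applies and we are done.
    Otherwise, $G(\aff(T)) = G(\aff(S))$.
    Fix $p \in T$, choose $p_l \in S$ with $g_l^S(p_l) = 1$ for each $l \in I$, and apply~\eqref{eqDirichlet} to $u = \sum_{l \in I} (p_l - p)$.
    For $i \in I$, the function $g_i^S$ vanishes on $\aff(T)$, and so
    \[
        g_i^S(y_q + qu) = q \sum_{l \in I} g_i^S(p_l) \ge q.
    \]
    Thus the points $y_q + qu$ are pairwise distinct, and they belong to $X$ by~(P3).
    This again contradicts the finiteness of $X$.
\end{proof}

\section{Remarks}

\subsection{Second-order term}

For $m = \rcb(\Delta_d)$, Theorem~\ref{thmFactorial}(b) improves the error term in~\eqref{eqLower} to $O(m)$.
With~\eqref{eqUpper}, we get $\log d = m(\log m + O(1))$, and hence
\[
    \rcb(\Delta_d) = \frac{\log d}{\log\log d - \log\log\log d + O(1)}.
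\]
For the same reason, this formula also holds for the minimum of $\rcb(X)$ over all finite, full-dimensional, lattice-convex sets $X \subseteq \Z^d$.
If $d(m)$ is the largest $d$ with $\rcb(\Delta_d) \le m$, then Theorem~\ref{thmFactorial} places $(d(m)/m!)^{1/m}$ between $1/2 - o(1)$ and $4$.
We do not know whether this sequence converges.

\subsection{Sparse points}

The point found in the proof of Theorem~\ref{thmMain} has at most $2m^2\kappa + 1$ nonzero entries.
For every finite $Y$, this number is $O(\log^2 d / \log\log d)$ by Theorem~\ref{thmFactorial}(a).
So Theorem~\ref{thmMain} remains true if $Y$ is only required to contain the points of $\{-1,0,1\}^d$ with at most $\log^2 d$ nonzero entries.
In particular, a set of quasi-polynomial size certifies $\rcb(\Delta_d)$ up to a factor of $1+o(1)$.

\subsection{Size of the coefficients}

Every word in $W$ has exactly one prefix that ends in a given letter.
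Hence each list in~\eqref{eqSystem} has at most $2(d+1)$ entries that are not identically zero.
On $B_t$, these entries have absolute value at most $dt+1$.
Lemma~\ref{lemLex} therefore produces coefficients with $O(d \log(dt))$ bits.

For fixed $t$, this is optimal up to a polylogarithmic factor.
Suppose that $m$ inequalities $Ax \le b$ separate $\Delta_d$ from the rest of $B_1$, where $A$ is an integer matrix with entries of absolute value at most $H$.
If $Az = \zero$ for a nonzero $z \in B_1$, then both $z$ and $-z$ satisfy the system, but one of them lies outside $\Delta_d$.
So $A$ is injective on $\{0,1\}^d$, which gives $2^d \le (2dH+1)^m$.
For $m = O(\log d)$, some coefficient must thus have $\Omega(d/\log d)$ bits.

\end{document}
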